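# PENALIZED LIKELIHOOD DOES NOT ATTAIN THE ASYMPTOTIC MINIMAX REGRET FOR THREE OR MORE NESTED NORMAL REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

We consider choosing a predictor from a list of nested regression models when all variables are jointly normal and the sample size tends to infinity. For two models, a suitably penalized likelihood has asymptotically minimax regret. We prove that this fails for every list of three or more models, however the penalty depends on the list and the sample size. The relative loss is bounded away from zero, uniformly in the number and dimensions of the models, exactly when the dimensions do not cluster at the two ends of their range. In particular, one absolute constant serves for all order selection problems with at least two regressors. For unclustered lists with a large range of dimensions, the failure persists when the regret is computed from the actual post-selection prediction error. The constants are not evaluated.

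*AMS subject classifications.* 62J05, 62C20.

*Key words and phrases.* AIC, minimax regret, model selection, least favorable prior, unique continuation.

## 1. Introduction

Suppose that $(Y,X_1,\dots,X_m)$ has an unknown normal distribution $G$, and that $n$ independent observations are available for building a predictor of $Y$. A list $0\le k_0<\dots<k_J=m$, $J\ge1$, is given. Model $j$ is the least squares regression of $Y$ on a constant and $X_1,\dots,X_{k_j}$, and $\mathrm{RSS}_j$ is its residual sum of squares. The customary way to choose among the models is to maximize

$$-\frac n2\log \mathrm{RSS}_j-C_n(j).\tag{1}$$

The criteria of Akaike (1974), Schwarz (1978) and Hannan and Quinn (1979) differ only in the penalty $C_n$. Much of the literature asks which penalty is right. We ask whether any penalty is right.

Several results support rules of the form (1). Stone (1981) studied their admissibility. Shibata (1981) and Breiman and Freedman (1983) proved that criteria of Akaike's type are asymptotically efficient; see also Leeb (2008) and, for autoregression, Jirak and Köstenberger (2024). Oracle inequalities for $C_p$ and its relatives, such as those of Kneip (1994) and Bellec and Zhang (2021), bound the order of the excess over the best model. These results do not decide whether another kind of rule has a smaller worst-case excess.

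That excess is the regret. Sawa and Hiromatsu (1973) used it to choose the critical value of a preliminary test, Shibata (1986) to choose the multiplier of a linear penalty, and Droge (1998) to study orthogonal series estimators. Our starting point is Goldenshluger and Greenshtein (2000). They minimized the maximal regret over all penalties in (1), and showed that for two models with a large dimension difference the solution is close to AIC. They outlined an extension to several models, again within the class (1).

Ranking and selection provides a related precedent. Choosing the largest observation is optimal in symmetric problems [Bahadur and Goodman (1952)], but is not minimax under 0–1 loss for three or more normal populations with unequal variances [Gupta and Miescke (1988)]. The latter result concerns a single rule, whereas we have to exclude every possible penalty.

We compare the best penalty with the best of all selection rules. Section 2 defines the regret and passes to the limit $n\to\infty$. In Section 3 we prove that the class (1) contains an asymptotically minimax sequence if and only if there are exactly two models. In Section 4 we show that the loss is uniform over all lists having a dimension at least a fixed fraction of the range away from both ends, and that it disappears when this fraction tends to zero. For such lists, if the range is large enough, we also prove a uniform loss for the post-selection regret. Throughout, $n$ tends to infinity first, with the list held fixed.

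## 2. The regret and its limiting form

Let $\mathscr G$ be the class of nondegenerate normal distributions, and put $\sigma_j^2=\operatorname{Var}(Y\mid X_1,\dots,X_{k_j})$. Let $\Theta_n^j$ be the mean squared error of the fitted model $j$ on a new observation, conditionally on the sample. By Lemma 1 of Goldenshluger and Greenshtein (2000),

$$\theta_n^j=E\Theta_n^j=\frac{(n+1)(n-2)}{n(n-k_j-2)}\,\sigma_j^2,\qquad n>m+2.\tag{2}$$

A selection rule $\delta$ is any randomized function of the sample with values in $\{0,\dots,J\}$. Its *regret* and *post-selection regret* are

$$R_n(G,\delta)=\frac{E\theta_n^\delta-\min_j\theta_n^j}{\sigma_J^2},\qquad \tilde R_n(G,\delta)=\frac{E\Theta_n^\delta-\min_j\theta_n^j}{\sigma_J^2}.$$

The first is the criterion in Section 5 of that paper, with division by $\sigma_J^2$ in place of a bound on the error variance. The second also accounts for selecting and fitting on the same data.

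Let $r_n^*$ be the infimum of $\sup_{G\in\mathscr G}R_n(G,\delta)$ over all rules, and $r_n^c$ the infimum over the rules (1). The efficiency of the best penalty is

$$e_n=r_n^*/r_n^c .$$

A tilde denotes the corresponding quantity for $\tilde R_n$.

Put $d_j=k_j-k_0$ and $d=d_J$. In the limiting problem we observe $y=\mu+\xi$, where $\xi\sim N(0,I_d)$. Block $j$ consists of the indices $d_{j-1}<i\le d_j$. Let $x_j$ and $\lambda_j$ be the sums of $y_i^2$ and of $\mu_i^2$ over block $j$, and let $S_j=x_1+\dots+x_j$. Define the gain of model $j$ and the two regrets by

$$g_j=\sum_{i\le d_j}(\mu_i^2-1),\qquad \rho(\mu,\delta)=\max_jg_j-Eg_\delta,\qquad \tilde\rho(\mu,\delta)=\rho(\mu,\delta)+E\sum_{i\le d_\delta}(\xi_i^2-1).$$

A model with the largest gain is called *best*.

The penalized rule $\delta_c$ maximizes $S_j-c_j$. We may take $c\in[0,\infty]^{J+1}$ with $\min_jc_j=0$. By lower semicontinuity,

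$$\rho^c=\min_c\sup_\mu\rho(\mu,\delta_c)$$

is attained. A minimizer has $c_J<\infty$, since otherwise its regret is unbounded, while $c=0$ has regret at most $d$.

**DEFINITION 1.** A rule $\delta$ based on $x=(x_1,\dots,x_J)$ is *regular* if the following hold.

(a) For some $K$, model $j$ is never selected when $x_{j+1}+\dots+x_J>K$.

(b) For each $l=0,\dots,J$ there is a rule $\delta^l$, based on $(x_j)_{j>l}$, with this property for almost every $z$: the selection probabilities of $\delta$ at $x$ converge to those of $\delta^l$ at $z$ whenever $(x_j)_{j>l}\to z$ and, if $l\ge1$, $x_l\to\infty$.

Every $\delta_c$ with $c_J<\infty$ is regular. Let $\rho^*$ be the infimum of $\sup_\mu\rho$ over regular rules, and $\rho^0$ the infimum over all rules based on $y$. The numbers $\rho^c,\rho^*,\rho^0$ depend only on $d_1,\dots,d_J$.

**LEMMA 1.** *As $n\to\infty$:*

(i) $nr_n^c\to\rho^c$ *and* $\limsup nr_n^*\le\rho^*$*, and the same holds with tildes;*

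(ii) $\liminf nr_n^*\ge\rho^0$.

**PROOF.** Apply a regular rule $\delta$ to $x_{n,j}=n\log(\mathrm{RSS}_{j-1}/\mathrm{RSS}_j)$. For $\delta_c$ this gives (1) with $C_n=c/2$. Take any sequence $G_n$. Along a subsequence, $n\log(\sigma_{j-1}^2/\sigma_j^2)\to\lambda_j\in[0,\infty]$ for every $j$. Let $l$ be the last index with $\lambda_l=\infty$, or $0$ if there is none.

For $j<l$ we have $\kappa_j=n(\sigma_j^2/\sigma_J^2-1)\to\infty$. Given the regressors, $(\mathrm{RSS}_j-\mathrm{RSS}_J)/\sigma_J^2$ is noncentral chi-square, and its noncentrality is distributed as $\kappa_j\chi^2_{n-k_j-1}/n$. Hence the event $x_{n,j+1}+\dots+x_{n,J}\le K$ implies

$$(\kappa_j\chi^2_{n-k_j-1}/n)^{1/2}\le |N|+\{(e^{K/n}-1)\chi^2_{n-m-1}\}^{1/2},$$

where $N$ is standard normal and the three variables are independent. By Markov's inequality with fourth powers, this has probability $O(\kappa_j^{-2})$. By (2), the models $j<l$ therefore contribute $o(1)$ to $nR_n$.

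For the models $j\ge l$, a triangular affine change of variables lets us assume that $X_1,\dots,X_m,\varepsilon$ are independent standard normal and

$$Y=n^{-1/2}\sum_{i>d_l}\mu_{n,i}X_{k_0+i}+\varepsilon,\tag{3}$$

where $\mu_n$ converges along a further subsequence. The law of large numbers and the central limit theorem give $(x_{n,j})_{j>l}\to(x_j)_{j>l}$ in distribution. If $l\ge1$, the preceding bound then shows that $x_{n,l}\to\infty$ in probability. Also $n(\theta_n^l-\theta_n^j)/\sigma_J^2\to g_j-g_l$.

Thus $nR_n(G_n,\delta)$ converges to the regret of $\delta^l$ for the list $l,\dots,J$. When $l\ge 1$, the same argument shows that this is also the limit of $\rho(\mu,\delta)$ as $\lambda_l\to\infty$ and the later $\lambda_j$ converge. Hence $\limsup n\sup_GR_n(G,\delta)\le\sup_\mu\rho(\mu,\delta)$.

For the post-selection regret write $\Theta_n^j=\sigma_j^2(1+Q_j)$. The law of $nQ_j$ does not depend on $G$, and its second moment is bounded for large $n$. Under (3), $n(Q_j-Q_l)\to\sum_{d_l<i\le d_j}\xi_i^2$ jointly with the $x_{n,j}$. By the Cauchy–Schwarz inequality, a model $j<l$ contributes $O\{(1+\kappa_j/n)/\kappa_j\}=o(1)$ to $n(\tilde R_n-R_n)$. So the same upper bound holds with tildes.

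Conversely, any sequence of normalized penalties $2C_n$ has a subsequence converging to some $c$. Under (3) with $l=0$ and fixed $\mu$, the regrets multiplied by $n$ tend to $\rho(\mu,\delta_c)$ and $\tilde\rho(\mu,\delta_c)$. This proves (i).

The family (3) with $l=0$ is locally asymptotically normal. Along a subsequence, the selection probabilities of any sequence of rules therefore converge, for every $\mu$, to those of a randomized rule based on $y$ [van der Vaart (1998), Chapter 7]. This proves (ii). □

## 3. A fixed list of models

**THEOREM 1.** *For two nested models, $e_n\to1$. For every list of three or more nested models,*

$$\limsup_{n\to\infty}e_n\le\rho^*/\rho^c<1 .$$

*Thus for $J\ge2$ no sequence of rules* (1) *has asymptotically minimax regret over $\mathscr G$.*

A minimax rule should be Bayes for a prior that lives where its regret is largest. Analyticity restricts such priors, an idea familiar from Ghosh (1964). Here we use the fact that the decision boundaries of a penalized rule are pieces of spherical cylinders. The following lemma is a version of the Rellich argument for nonradiating sources in scattering theory.

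**LEMMA 2.** *Let $\nu$ be a finite signed measure carried by a compact set $S\subset\mathbb R^p$, $p\ge2$. Suppose that, for some $b>0$,*

$$\int e^{\mu\cdot y}\,\nu(d\mu)=0\qquad\text{whenever }|y|^2=b.\tag{4}$$

*Let $\Omega$ be an open set whose boundary lies in the unbounded component of $\mathbb R^p\setminus S$. If $\nu$ has one sign on $\Omega$, or if $S\cap\Omega$ lies in a hyperplane, then $\nu$ vanishes on $\Omega$.*

**PROOF.** Let $\Gamma$ be the decaying fundamental solution of $b-\Delta$. The potential $u=\Gamma*\nu$ is locally integrable, and is analytic off $S$.

Take a closed ball about the origin containing $S$, and a point $z$ outside it. The function $\Gamma(z-\cdot)$ solves $\Delta v=bv$ near the ball, so its expansion in spherical harmonics converges uniformly on the ball. By the Funk–Hecke formula, each term has the form $\int_{|y|^2=b}e^{\mu\cdot y}P(y)\,dy$ with $P$ a spherical harmonic. Hence $u(z)=0$ by (4). By analyticity, $u$ vanishes on the unbounded component of $\mathbb R^p\setminus S$.

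It follows that $u1_\Omega$ has compact support and $(b-\Delta)(u1_\Omega)=\nu|_\Omega$. Integrating against $e^{\mu\cdot y}$ shows that $\nu|_\Omega$ also satisfies (4). This settles the case of one sign.

In the other case the compact set $S\cap\Omega$ has a connected complement. By the argument above, the potential of $\nu|_\Omega$ vanishes almost everywhere, so $\nu|_\Omega=0$. □

**PROOF OF THEOREM 1.** Let $J=1$. Averaging a rule over rotations of $y$ does not increase its maximal regret, so we may assume that it depends on $x_1$ only. The noncentral chi-square family has monotone likelihood ratio. The threshold rule with the same selection probabilities at $\lambda_1=d$ is therefore at least as good everywhere [Karlin and Rubin (1956)]. Hence $\rho^0=\rho^c>0$, and Lemma 1 gives $e_n\to1$.

Let $J\ge2$, let $c$ attain $\rho^c$, and put $r=\rho^c$. By Lemma 1 it suffices to find a regular rule with maximal regret below $r$.

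Call $j$ *active* if $c_j<c_l$ for every $l>j$. Active models are selected with positive probability and the others with probability zero. Model $J$ is active. Let $a$ be the first active model.

*Step 1: the case $a\ge J-1$.* Here $a\ge1$. Put $\Lambda=\lambda_1+\dots+\lambda_a$ and $\theta=g_J-g_a\ge-d$. The probability $q$ of selecting $a$ depends only on $\theta$, and

$$\rho(\mu,\delta_c)=\max(D,\theta)-\theta(1-q),\qquad D=\max_{l\le a}g_l-g_a\le d_a-\min(\Lambda,1),$$

with $D=d_a$ when $\Lambda=0$.

Whenever $\delta_c$ selects $a$, switch to model $0$ with probability $\epsilon1\{S_a<1\}$, and to model $J$ with probability $\epsilon M1\{S_a>L\}$, where $L>1$. The new rule is regular. The regret changes by $\epsilon q\{A(\Lambda)-\theta B(\Lambda)\}$, where

$$A(\Lambda)=(\Lambda-d_a)P_\Lambda(S_a<1),\qquad B(\Lambda)=MP_\Lambda(S_a>L).$$

The function $A$ is bounded and is negative on $[0,d_a)$. The function $B$ is increasing, and $B(d_a)/B(0)\to\infty$ as $L\to\infty$. We can therefore choose $L,M$ with $A(0)+dB(0)<0$ and $B(d_a)>2\sup A$.

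For some $\eta\in(0,1/2)$, the expression $A-\theta B$ is then at most a negative constant on the set where $\theta\ge1/2$ or $\Lambda\le\eta$. Off this set it is bounded, and comparison with $\Lambda=0$ gives $\rho(\mu,\delta_c)\le r-\eta$. Finally, $q$ is bounded below for bounded $\theta$, and $\rho(\mu,\delta_c)\to0$ uniformly as $\theta\to\infty$. A small $\epsilon$ therefore lowers the maximal regret.

*Step 2: the worst cases.* From now on $a\le J-2$. We consider only rules that use $x_{a+1},\dots,x_J$ and select among $a,\dots,J$. Their regret is largest when $\lambda_1=\dots=\lambda_a=0$. We impose this, and regard $\mu$ and $y$ as vectors in $\mathbb R^{d-d_a}$. Taking $\mu=0$ shows that

$$r>d_a.\tag{5}$$

As $|\mu|\to\infty$, every limit of $\rho(\mu,\delta_c)$ is a regret of the penalized rule for a shortened list $l,\dots,J$, with $l>a$. Keep the limiting values of $\lambda_{l+1},\dots,\lambda_J$. Take $\lambda_l$ finite but so large that every model before $l$ has smaller gain than every model from $l$ on. Then $\delta_c$ either agrees with the shortened rule or does strictly worse, and the latter has positive probability. Thus $\limsup_{|\mu|\to\infty}\rho(\mu,\delta_c)<r$, and

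$$\mathcal M=\{\mu:\rho(\mu,\delta_c)=r\}$$

is compact and nonempty. It has two further properties.

First, *the best model is unique at every point of $\mathcal M$.* Suppose that $i<j$ are both best. Then $\lambda_l>0$ for some $l$ with $i<l\le j$. The smooth functions $g_i-Eg_{\delta_c}$ and $g_j-Eg_{\delta_c}$ both attain their maximum at this point. This is impossible, because their derivatives in $\lambda_l$ differ by one.

Second, *if an inactive $l>a$ is best at a point of $\mathcal M$, then $\lambda_{l+1}=0$.* Otherwise, transferring part of $\lambda_{l+1}$ to $\lambda_l$ would increase $g_l$ and leave $Eg_{\delta_c}$ unchanged.

*Step 3: a prior.* Override $\delta_c$ by selecting $j\ge a$ with probability $\psi_j(x_{a+1},\dots,x_J)$, where the $\psi_j$ are continuous with compact support. These rules are regular. The change in regret is bounded and continuous in $\mu$, and is linear in $\psi$. If it is negative throughout $\mathcal M$ for some $\psi$, then a small multiple of $\psi$ gives the required rule.

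Suppose that there is no such $\psi$. Separation of convex sets in $C(\mathcal M)$ gives a probability measure $\pi$ on $\mathcal M$ under which no override lowers the average regret. We may take $\pi$ invariant under rotations within blocks. Then $\delta_c$ is Bayes for $\pi$ among all rules based on $y$ with values in $\{a,\dots,J\}$. We shall derive a contradiction.

Fix active $i<j$. Write $\mu=(\mu',\mu'')$ and $y=(y',y'')$, where a single prime denotes blocks $i+1,\dots,j$. The regions where $\delta_c$ selects $i$ and $j$ share a relatively open piece of the cylinder $|y'|^2=c_j-c_i$. To find it, take $x_i$ large if $i>a$, and take $x_l$ small for all $l>i$ other than $j$.

On this piece the Bayes property gives

$$\int(g_j-g_i)\,e^{\mu\cdot y-|\mu|^2/2}\,\pi(d\mu)=0.$$

By analyticity, and by symmetry if $y'$ is a scalar, the identity holds on the whole cylinder. Now use uniqueness of the Laplace transform in $y''$. For almost every $\mu''$, the measure

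$$\nu(d\mu')=(g_j-g_i)\,e^{-|\mu'|^2/2}\,\pi(d\mu'\mid\mu'')\tag{6}$$

satisfies (4) with $b=c_j-c_i$. It is carried by the section of $\mathcal M$ at $\mu''$.

*Step 4: paths of ties.* Let $\Omega_l$ be the open set where $l$ is the unique best model. Assume that either $i<l<j$, or else $j=J\ge i+2$ and $l\in\{i,J\}$. We claim that the section of $\Omega_l$ at $\mu''$ satisfies the boundary condition of Lemma 2.

By Step 2 it suffices to join each boundary point to infinity through points with at least two best models, varying only $\mu'$. At a boundary point there are at least two best models, and one of them, say $l'$, exceeds $i$. We take $l'=l$ if $l>i$. There are three cases.

- If two best models exceed $i$, let $\lambda_{i+1}\to\infty$. Both remain best.
- Otherwise, if $l'<j$, increase $\lambda_j$ until a model from $j$ on joins the tie. This leads to the first case.
- Otherwise $l'=j=J$. Transfer $\lambda_{i+2},\dots,\lambda_J$ continuously to $\lambda_{i+1}$. This fixes $g_0,\dots,g_i$ and $g_J$, and would end with $g_{i+1}>g_J$. So an intermediate model joins the tie on the way, and we are again in the first case.

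*Step 5: the contradiction.* For active $l\le J-2$, apply Lemma 2 to (6) with the pair $(l,J)$. Since $g_J-g_l<0$ on $\Omega_l$, we get $\pi(\Omega_l)=0$. The pair $(a,J)$ gives $\pi(\Omega_J)=0$ in the same way.

If $J-1$ is active, use the pair $(J-1,J)$. In a section where $\Omega_{J-1}$ has positive mass, $\nu$ has a nonzero negative part. By (4) it also has a nonzero positive part, which lies in $\Omega_J$. Hence $\pi(\Omega_{J-1})=0$.

Let $l>a$ be inactive. By Step 2, the hyperplane case of Lemma 2 applies to every active pair $i<l<j$. Thus at $\pi$-almost every point of $\Omega_l$, all active models have the same gain. Increasing $\lambda_l$ by $\epsilon$ at such a point raises the regret by $\epsilon P(\delta_c<l)>0$. The point is therefore not in $\mathcal M$, and $\pi(\Omega_l)=0$.

All the mass of $\pi$ must now lie in $\Omega_0$. There the rule that always selects $a$ has regret $d_a$. By (5), $\delta_c$ is not Bayes. □

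## 4. Lists with a large dimension difference

Theorem 1 leaves open the possibility that the loss disappears as the dimensions grow, which is the regime in which AIC emerges for two models. Define the *spread* of a list by

$$s=\max_j\ \min(d_j,\ d-d_j)/d .$$

**THEOREM 2.** (i) *For every $\epsilon>0$ there is an $\eta>0$ such that $\limsup_ne_n\le1-\eta$ for every nested list with $s\ge\epsilon$.*

(ii) *Along any sequence of nested lists with $s\to0$, we have $\liminf_ne_n\to1$.*

The order selection list $0,1,\dots,m$ has $s\ge1/3$ for every $m\ge2$. So a single $\eta$ serves for all these lists.

**THEOREM 3.** *For every $\epsilon>0$ there are $\eta>0$ and $D<\infty$ such that $\limsup_n\tilde e_n\le1-\eta$ for every nested list with $s\ge\epsilon$ and $d\ge D$.*

Both theorems will follow from a problem of locating the maximum of a function in Brownian noise. We treat the two regrets together, writing $\rho_\gamma$ for $\rho$ when $\gamma=0$ and for $\tilde\rho$ when $\gamma=1/3$.

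Let $\mathcal U$ be the set of upper semicontinuous functions $f:[0,1]\to[-\infty,0]$ with maximum zero. Say that $f_\nu\to f$ if $\max(f_\nu+w)\to\max(f+w)$ for every continuous $w$. This is hypo-convergence, and it makes $\mathcal U$ compact and metrizable [Rockafellar and Wets (1998), Chapter 7]. For closed $T\subset[0,1]$, let $\mathcal U_T$ consist of the $f\in\mathcal U$ that equal $-\infty$ off $T$. Let $W$ be a standard Brownian motion. We use two elementary facts, in which $w$ is continuous.

(A) Suppose that $f_\nu\to f$, that $t_\nu$ maximizes $f_\nu+w$ up to $o(1)$, and that $t$ is the only maximizer of $f+w$. Then $t_\nu\to t$ and $f_\nu(t_\nu)\to f(t)$.

(B) For almost every $z$, the function $f(t)+w(t)+zt$ has a unique maximizer, because its maximum is convex in $z$. Conditioning on the Brownian bridge shows that $f+w+W$ has a unique maximizer almost surely.

In the Brownian problem, $f\in\mathcal U_T$ is unknown. We observe $Z=f+W-\max(f+W)$ and choose a point $\tau$, with risk

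$$\mathcal R(f,\tau)=E[-f(\tau)+\gamma W(\tau)].$$

For continuous $h$, let $\tau_h$ be the maximizer of $Z+h$. An *adjusted rule* maximizes $Z(t)+v(Z)(t)+\epsilon\zeta t$. Here $v:\mathcal U\to C[0,1]$ is continuous, $\epsilon>0$, and $\zeta$ is an independent uniform variable on $[0,1]$. By (A), (B) and dominated convergence, the risks of these rules are continuous in $f$, and $\mathcal R(f,\tau_h)$ is jointly continuous in $(f,h)$.

Each of these rules defines a regular rule for a given list. Put $t_j=d_j/d$. Apply the rule to the function that equals $(S_j-2d_j)/\sqrt{6d}$ at $t_j$ and $-\infty$ elsewhere, shifted to have maximum zero. The rule $\tau_h$ becomes $\delta_c$ with $c_j=2d_j-\sqrt{6d}\,h(t_j)$, and $h=0$ is AIC.

Below, "Hölder" means Hölder continuous with exponent $1/4$, and osc denotes maximum minus minimum.

**LEMMA 3.** *Consider a sequence of lists for which $d\to\infty$ and $\{t_0,\dots,t_J\}\to T$ in the Hausdorff metric.*

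(i) *If $\tau$ is a rule $\tau_h$ or a finite mixture of adjusted rules, then*

$$\limsup\ \sup_\mu\rho_\gamma(\mu,\tau)/\sqrt{6d}\le\max_{f\in\mathcal U_T}\mathcal R(f,\tau).$$

(ii) *If $\rho_\gamma^c/\sqrt{6d}\to r$, then $\max_{f\in\mathcal U_T}\mathcal R(f,\tau_h)\le r$ for some Hölder $h$.*

**PROOF.** (i) Index the lists by $\nu$, and take any sequence of parameters. Put $f_\nu(t_j)=(g_j-\max g)/\sqrt{6d}$, with $f_\nu=-\infty$ elsewhere, and let $t_\nu^*$ be a maximizer. Along a subsequence, $f_\nu\to f\in\mathcal U_T$ and $t_\nu^*\to t^*$.

Up to an additive constant, the observed function is $f_\nu+N_\nu$, where at the points $t=t_j$

$$N_\nu(t)=A_\nu(t)-A_\nu(t_\nu^*)+B_\nu\big(t-t_\nu^*+\sqrt{6/d}\,f_\nu(t)\big),\qquad A_\nu(t)=\frac1{\sqrt{6d}}\sum_{i\le dt}(\xi_i^2-1).$$

Here $B_\nu$ is a two-sided Brownian motion with variance $2/3$ per unit time. It interpolates the partial sums of $2\mu_i\xi_i/\sqrt{6d}$ by independent bridges.

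The process $A_\nu$ converges weakly to a Brownian motion $A$ with variance $1/3$ per unit time. It is asymptotically independent of $B_\nu$. Indeed, finitely many values of $B_\nu$ involve $\xi$ only through a projection of bounded rank, and resampling this projection changes $A_\nu(t)$ by $O_P(d^{-1/2})$. We may thus assume that $(A_\nu,B_\nu)\to(A,B)$ locally uniformly, with $A$ and $B$ independent. Then $W(t)=A(t)+B(t-t^*)-B(-t^*)$ is a standard Brownian motion, and $A-W/3$ is independent of $W$.

For $z\ge1$, the supremum of $|N_\nu|$ over $\{f_\nu\ge-2z\}$ has sixth moment $O(z^3)$, uniformly in $\nu$. Summing over dyadic levels gives

$$P\{f_\nu(t_j)<-z\text{ and }N_\nu(t_j)>|f_\nu(t_j)|/2\text{ for some }j\}=O(z^{-3}).\tag{7}$$

On $\{f_\nu\ge-z\}$, the noise $N_\nu$ converges uniformly to $W-W(t^*)$. With (7), this shows that the observation converges to $Z$ in probability.

At the selected point $\tau_\nu$, the sum $f_\nu+N_\nu$ is bounded below by a constant. So (7) also makes $f_\nu(\tau_\nu)$ uniformly integrable. By (A) and (B),

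$$\rho_\gamma/\sqrt{6d}=E[-f_\nu(\tau_\nu)+3\gamma A_\nu(\tau_\nu)]\to E[-f(\tau)+3\gamma A(\tau)]=\mathcal R(f,\tau).$$

(ii) By (i), $r<\infty$. Take optimal penalties, and let $h_\nu\in\mathcal U$ equal $(2d_j-c_j)/\sqrt{6d}$ at $t_j$, up to a constant, and $-\infty$ elsewhere. Along a subsequence, $h_\nu\to h_\infty\in\mathcal U_T$.

Any Lipschitz function $f$ on $[0,1]$ is realized, for large $d$, by

$$\mu_i^2=1+\sqrt{6d}\,\{f(i/d)-f((i-1)/d)\}.$$

The convergence used in (i) then gives

$$\max_Tf+E[-f(\tau)+\gamma W(\tau)]\le r,\qquad \tau=\arg\max_T(f+h_\infty+W).\tag{8}$$

Let $F\subset T$ be finite and contain a zero of $h_\infty$, and let $\phi\in\mathbb R^F$. In (8) take $f(t)=\max_{t'\in F}\{\phi(t')-L|t-t'|\}$, and let $L\to\infty$. By upper semicontinuity, $\tau$ converges to the maximizer of $\phi+h_\infty+W$ on $F$. Fatou's lemma shows that (8) holds with $F,\phi$ in place of $T,f$. Since $\phi$ is arbitrary, $h_\infty$ is finite on $F$.

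We regularize the penalty by one step of dynamic programming. For $w\in\mathbb R^F$, let $\tau^w$ maximize $w+W$ on $F$, and define

$$\mathcal Th(t)=\sup_wE[w(t)-w(\tau^w)+h(\tau^w)+\gamma W(\tau^w)],\qquad t\in F.$$

With $w=\phi+h_\infty$, the inequality just proved says that $\mathcal Th_\infty\le h_\infty+r$. The operator $\mathcal T$ is monotone and commutes with adding constants. Hence $h_F=\mathcal Th_\infty$ satisfies $\mathcal Th_F\le h_F+r$. That is, the penalty $h_F$ also has risk at most $r$ on $F$.

To bound its modulus of continuity, take $t\ne t'$ in $F$. Letting $w$ equal $0$ at $t,t'$ and tend to $-\infty$ elsewhere gives $\mathcal Th_\infty(t)\ge\{h_\infty(t)+h_\infty(t')\}/2$. Thus $\operatorname{osc}_Fh_\infty\le2r$.

Now put $\eta=|t-t'|$. Given any $w$, replace $w(t')$ by $\max\{w(t'),w(t)-\eta^{1/4}\}$. Compare the new integrand for $t'$ with the old one for $t$. Off the event $W(t')-W(t)\ge\eta^{1/4}$, it is smaller by at most $\eta^{1/4}$. That event has probability at most $\eta^{1/2}$, and on it the further decrease is at most $2r+2\operatorname{osc}W$. By the Cauchy–Schwarz inequality,

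$$h_F(t)-h_F(t')\le H\eta^{1/4},$$

where $H$ depends only on $r$.

Extend $h_F$ to $[0,1]$ with the same Hölder constant, and let $F$ increase to a dense subset of $T$. After subtracting constants, a subsequence converges uniformly to a Hölder function $h$. Every $f\in\mathcal U_T$ is a limit of functions that are finite on these sets $F$ and equal $-\infty$ elsewhere. Joint continuity gives $\mathcal R(f,\tau_h)\le r$. □

Fix now a closed set $T$ with at least three points, and a Hölder function $h$ with constant $H$. Let $\mathcal M$ be the set of maximizers of $\mathcal R(\cdot,\tau_h)$ in $\mathcal U_T$. Put

$$\beta=\gamma/(1+\gamma),\qquad\bar f=f+\beta h.$$

Substituting for $W(\tau_h)$ gives

$$\mathcal R(f,\tau_h)=\max f-(1+\gamma)E\bar f(\tau_h)+\gamma E\max(f+h+W).\tag{9}$$

The right side is unchanged when a constant is added to $f$.

The next lemma says that the worst cases are regular. The one after it says that, if $\tau_h$ is Bayes for a prior on them, they must rank the points of $T$ in every possible way.

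**LEMMA 4.** *The functions in $\mathcal M$ are finite and uniformly Hölder on $T$. In particular, $\mathcal M$ is compact in $C(T)$.*

**PROOF.** Fix $f\in\mathcal M$, $t\in T$ and a real number $\phi>\bar f(t)$. Put $N=(1-\beta)h+W$, so that $\tau_h$ maximizes $\bar f+N$. Raise the single value $\bar f(t)$ to $\phi$. The point $t$ is then selected on the event $\mathcal E=\{\phi+N(t)>\max(\bar f+N)\}$, and otherwise the selection is almost surely unchanged. Neither maximum in (9) decreases. Since $f\in\mathcal M$,

$$E[(\phi-\bar f(\tau_h))1_{\mathcal E}]\ge0.\tag{10}$$

For $z>0$ define

$$L(z)=E\Big[\min_{t'}\{z(\phi-\bar f(t'))+N(t)-N(t')\}\Big]^+.$$

The minimum is jointly concave in $(z,W)$. Marginals of log-concave functions are log-concave [Prékopa (1973)]. Applying this to minima over finite sets and passing to the limit shows that $L$ is log-concave.

We have $L(1)>0$, by upper semicontinuity of $f$ and the full support of $W$. By (A), (B) and dominated convergence, $L'(1)$ is the left side of (10). Therefore

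$$L(z)\le L(1),\qquad0<z\le1.\tag{11}$$

Let $M(\eta)=\max_{|t'-t|\le\eta}\bar f(t')$, and note that $M(1)$ is finite. We claim that, for a constant $K$ depending only on $H$,

$$M(\eta)\ge M(2\eta)-2K\eta^{1/4},\qquad\eta=\tfrac12,\tfrac14,\dots.\tag{12}$$

Suppose that $\eta$ is the largest value for which this fails, and take $\phi=M(2\eta)-K\eta^{1/4}$. Then $\bar f(t')-\phi\le-K\eta^{1/4}$ for $|t'-t|\le\eta$. For the other $t'$, summing (12) over the larger scales gives $\bar f(t')-\phi\le13K|t'-t|^{1/4}$.

Take $K\ge H+3$ and $z=(H+3)/K$, and put

$$u(t')=(14H+42)\min\{|t'-t|^{1/4},\ |t'-t|\,\eta^{-3/4}\}.$$

If $|W(t)-W(t')-u(t')|\le2\eta^{1/4}$ for all $t'$, then the minimum defining $L(z)$ is at least $\eta^{1/4}$. By the Cameron–Martin formula and symmetry, this event has probability at least

$$\exp\Big(-\frac12\int u'^2\Big)\,P(\|W\|_\infty\le\eta^{1/4}).$$

Here $\int u'^2=O(\eta^{-1/2})$, and the small ball probability is at least $\exp\{-O(\eta^{-1/2})\}$. Hence $L(z)\ge\exp(-C\eta^{-1/2})$, where $C$ depends only on $H$.

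On the other hand, keep in the minimum only a point at which $M(2\eta)$ is attained. For $K>2H$ this gives

$$L(1)\le\exp\{-(K-2H)^2\eta^{-1/2}/4\}.$$

For large $K$ the two bounds contradict (11), which proves (12).

Since $M(\eta)\downarrow\bar f(t)$, summing (12) gives $\bar f(t)\ge\bar f(t')-13K|t'-t|^{1/4}$ for all $t,t'\in T$. □

**LEMMA 5.** *Suppose that $\tau_h$ is Bayes for a prior carried by $\mathcal M$. Then $T$ has a dense subset $T_0$ with the following property. For any distinct $s_1,\dots,s_p\in T_0$, listed in any order, some $f\in\mathcal M$ satisfies*

$$\bar f(s_1)\ge\bar f(s_2)\ge\dots\ge\bar f(s_p).$$

**PROOF.** Let $Q$ be the conditional law of $(f,W)$ given $Z$, and put $V=Z+h$. For a continuous piecewise linear $u$, let $Q_u$ be the probability measure proportional to $\exp(-\int u'\,dW)\,Q$. Put $m_u=E_{Q_u}\bar f\in C(T)$.

By the Cameron–Martin formula, shifting the observation by $u$ preserves null sets, and $Q_u$ gives the posterior law of $f$ at the shifted observation. At that observation the posterior expected loss is a constant minus $(1+\gamma)\{m_u-\beta(V+u)\}$. So for almost every $Z$, and all $u$ with rational knots and values,

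$$\text{every maximizer of }V+u\text{ on }T\text{ maximizes }m_u-\beta(V+u).\tag{13}$$

Fix one such $Z$ that also has the following almost sure properties.

- Under $Q$, we have $f\in\mathcal M$, the function $f+W-Z$ is constant on $T$, and $\|W\|_\infty$ has all exponential moments.
- The function $V$ has a unique maximizer on each nonempty intersection of $T$ with a closed rational interval.
- The function $V$ is not monotone on any nondegenerate interval contained in $T$.

The last property holds because otherwise the difference of two independent Brownian motions would have bounded variation on some interval with positive probability.

Suppose that $u_k\to u$ uniformly and that the $u_k'$ have uniformly bounded variation. Then $\int u_k'\,dW\to\int u'\,dW$ for every continuous path, and these integrals are bounded by a multiple of $\|W\|_\infty$. Hence $m_{u_k}\to m_u$ uniformly. This extends (13) to every piecewise linear $u$ for which $V+u$ has a unique maximizer. Any maximizer $t$ can be made unique by subtracting $\epsilon|\cdot-t|$. So (13) holds for all piecewise linear $u$.

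Let $T_0$ be the set of strict local maxima of $V$ on $T$. By the second property, all local maxima are strict. Every neighborhood of a point of $T$ contains either an interval of $T$ or a nonempty subset that is open and closed in $T$. In both cases it contains a local maximum. Thus $T_0$ is dense.

Take $t<t'$ in $T_0$. We show that

$$(V+u)(t)=(V+u)(t')\quad\Longrightarrow\quad m_u(t)=m_u(t').\tag{14}$$

By the approximation above, we may assume that $u$ is constant near $t$ and near $t'$. Let $b$ be the distance to $\{t,t'\}$. For all large $z$, both points maximize $V+u-zb$. By (13), $m_{u-zb}(t)=m_{u-zb}(t')$ for these $z$. Both sides are real analytic in $z$, so they also agree at $z=0$.

Next let $\alpha'=1_{[t,t']}$. Adding $z\alpha$ to $u$ tilts $Q_u$ by $\exp[z\{f(t')-f(t)\}]$. Hence $m_{u+z\alpha}(t')-m_{u+z\alpha}(t)$ is nondecreasing in $z$. By (14), it vanishes at the value of $z$ that makes $V+u+z\alpha$ equal at the two points. Therefore, for any two points of $T_0$ in either order,

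$$(V+u)(t)>(V+u)(t')\quad\Longrightarrow\quad m_u(t)\ge m_u(t').\tag{15}$$

Finally, let $u$ be linear between neighboring points of $\{s_1,\dots,s_p\}$ and constant outside their range. Under $Q$, the exponent $-\int u'\,dW$ is a constant plus the inner product of the slopes of $u$ with the increments of $f$ between these points. The vector of increments has compact support. For almost every choice of slopes, the inner product has a unique maximizer on this support.

Choose such a $u$ with $u(s_1)>\dots>u(s_p)$. As $z\to\infty$, the increments under $Q_{zu}$ concentrate at that maximizer. By compactness it is the increment vector of some $f\in\mathcal M$. Applying (15) to $zu$ and letting $z\to\infty$ gives the required order. □

**PROPOSITION 1.** *Let $T$ be closed with at least three points, let $h$ be Hölder, and let $\gamma\in\{0,1/3\}$. Some finite mixture of adjusted rules has strictly smaller maximal risk over $\mathcal U_T$ than $\tau_h$.*

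**PROOF.** Let $r$ be the maximal risk of $\tau_h$, and suppose that the assertion is false. Separation of convex sets in $C(\mathcal U_T)$ gives a prior under which every adjusted rule has average risk at least $r$.

A Bayes rule maximizes $Z-(1+\gamma)E(W\mid Z)$. The $C[0,1]$-valued function $-(1+\gamma)E(W\mid Z)$ can be approximated in $L^1$ by continuous functions $v(Z)$. So adjusted rules come arbitrarily close to the Bayes risk, which is therefore at least $r$. Consequently the prior is carried by $\mathcal M$, the rule $\tau_h$ is Bayes, and Lemma 5 applies.

*Suppose that $T$ is infinite.* Choose $s_1\ne s_p$ in $T_0$ within distance $\eta$ of each other, and let $s_1,\dots,s_p$ form an $\eta$-net of $T$. Lemmas 4 and 5 give an $f\in\mathcal M$ with $\operatorname{osc}_T\bar f=O(\eta^{1/4})$. By compactness, $\bar f$ is constant for some $f\in\mathcal M$.

Let $t^*$ maximize this $f$, and subtract $\epsilon|t-t^*|$ from $f$. The first term of (9) is unchanged. Put $D_*=E|\tau_h-t^*|$, which is positive because $W$ has full support. The second term increases by $(1+\gamma)\epsilon\{D_*+o(1)\}$, while the third decreases by at most $\gamma\epsilon D_*$. This contradicts $f\in\mathcal M$.

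*Suppose that $T=\{t_0<\dots<t_p\}$ with $p\ge2$.* By Lemma 5 there is an $f\in\mathcal M$ for which $\bar f$ is largest at $t_0$ and smallest at $t_1$. Use subscripts for values at the $t_i$.

The function $\Psi(f)=E\max(f+h+W)$ is smooth. Its derivatives $q_i=\partial_i\Psi>0$ are the selection probabilities, and $\omega_{ij}=-\partial_i\partial_j\Psi\ge0$ for $i\ne j$. Let $i^*$ maximize $f_i$. With $\max f$ replaced by $f_{i^*}$, the right side of (9) is smooth and is still maximal at $f$. Differentiating gives

$$1\{j=i^*\}-q_j=(1+\gamma)\sum_{i\ne j}\omega_{ij}(\bar f_j-\bar f_i).$$

The equation for $j=0$ forces $i^*=0$. Put $b=(1+\gamma)(\bar f_0-\bar f_1)$. The equations for $j=0$ and $j=1$ then give

$$\frac{1-q_0}{\sum_{i\ge1}\omega_{0i}}\le b\le\frac{q_1}{\omega_{01}}.\tag{16}$$

Let $V=f+h+W$, and let $F$ be the distribution function of the normal variable $V_0-V_1$. The variable $M=\max_{i\ge1}(V_i-V_1)\ge0$ is independent of $V_0-V_1$. Hence

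$$\frac{1-q_0}{\sum_{i\ge1}\omega_{0i}}=\frac{EF(M)}{EF'(M)},\qquad\frac{q_1}{\omega_{01}}=\frac{F(0)}{F'(0)}.$$

The ratio $F/F'$ is strictly increasing, and $P(M>0)>0$ because $p\ge2$. This contradicts (16). □

**PROOF OF THEOREMS 2(i) AND 3.** Consider lists with $s\ge\epsilon$ and $d\to\infty$. Along a subsequence, the sets $\{t_j\}$ converge to a set $T$ with at least three points, and $\rho_\gamma^c/\sqrt{6d}\to r<\infty$. Lemma 3(ii) gives a Hölder $h$ whose maximal risk is at most $r$.

We have $EW(\tau_h)\ge0$, because $E\max(f+h+W)\ge\max(f+h)$. Thus every finite nonconstant $f$ that is continuous on $T$ has positive risk, and $r>0$.

By Proposition 1 and Lemma 3(i), $\limsup\rho_\gamma^*/\sqrt{6d}<r$. It follows that $\rho_\gamma^*/\rho_\gamma^c$ is bounded away from one over all lists with $s\ge\epsilon$ and $d$ large enough. With Lemma 1, this proves Theorem 3.

For $\gamma=0$, only finitely many vectors $(d_1,\dots,d_J)$ remain. Each has $J\ge2$ and is covered by Theorem 1. □

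**PROOF OF THEOREM 2(ii).** Lists with $J=1$ are covered by Theorem 1. For the others, $d\ge1/s\to\infty$ and $T=\{0,1\}$. Let $\kappa=\max_{z>0}z\Phi(-z)$, where $\Phi$ is the standard normal distribution function, and let $z$ attain this maximum. Lemma 3(i) with $h=0$ gives $\limsup\rho^c/\sqrt{6d}\le\kappa$.

For a lower bound, let $\mu$ be uniform on one of the spheres $|\mu|^2=d\pm z\sqrt{6d}$, each chosen with probability $1/2$. Write $\mu=\sqrt\omega\,\zeta$, with $\zeta\sim N(0,I_d)$. Then $\omega-1=O(d^{-1/2})$ in $L^2$, and

$$g_j=\omega\sum_{i\le d_j}(\zeta_i^2-1)+(\omega-1)d_j.$$

Every $d_j$ is within $sd$ of $0$ or of $d$. Doob's inequality therefore gives $E\max_j\min(|g_j|,|g_J-g_j|)=o(\sqrt d)$. Up to $o(\sqrt d)$, we may thus restrict attention to rules that select model $0$ or model $J$.

The Bayes rule for that choice is a threshold on $|y|^2$. By the central limit theorem, its average error probability is at least $\Phi(-z)-o(1)$, and an error costs $z\sqrt{6d}$. Hence $\liminf\rho^0/\sqrt{6d}\ge\kappa$, and Lemma 1 completes the proof. □

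## 5. Discussion

Lemma 3 also gives the magnitude of the best penalty for many models. Suppose that $d\to\infty$ and the normalized dimensions converge to $T$. Then, for some Hölder $h$ depending on $T$ and on the choice of regret, the penalty

$$C(j)=k_j-\sqrt{3d/2}\;h(d_j/d)$$

is asymptotically best within the class (1). Akaike's penalty thus remains the leading term. When $T$ has a third point, however, no correction that depends on the dimensions alone is enough. Proposition 1 improves on all of them by a randomized correction of the same order $\sqrt d$ that depends on the whole sequence of residual sums of squares.

The lower bound for penalized rules in Lemma 1 uses only the local distributions (3). The negative results therefore also cover any criterion that agrees with a rule (1), with probability tending to one, under those distributions. Mallows' $C_p$ is an example. For a fixed design with known variance, the problem of Section 2 is exact, and $\rho^*<\rho^c$ is a finite sample statement.

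Some condition on the structure of the list is needed. For all subsets of the coordinates of $y$, the regret $\rho$ is a sum over independent two-model problems, and a linear penalty is minimax. We do not know which other nonnested lists share this property.

Two further questions remain open. The improving rules are obtained by separation and compactness arguments, so the proofs give no numerical value for $\eta$ and do not show whether the loss is large in practice. We have also not settled the post-selection problem for lists with small $d$.
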